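# A Near-Optimal Kernel Discrepancy for Sequences with Bounded Predictive Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel discrepancies for biological sequences can tell any two distributions apart, but the gap they report may be exponentially small in the sequence length $L$, even for a grossly wrong model. We determine how large the gap can be made given only a bound $\kappa$ on predictive information, the mutual information between a prefix and the rest of the sequence. Fix the alphabet and a small $\varepsilon>0$. From samples of a model obeying the bound, we learn a bounded kernel whose discrepancy is at least $\exp(-\kappa^2\,\mathrm{polylog}\,L)$ for every distribution that obeys the bound and is more than $\varepsilon L$ from the model in Wasserstein distance. No bounded kernel can guarantee more than $\exp(-\Omega(\min\{\kappa^2,L\}))$. Up to logarithmic factors, $\kappa=\sqrt L$ is therefore the threshold at which kernels become exponentially weak. No mixing, stationarity or hidden state structure is assumed. When the data obey the bound, we obtain a goodness of fit test, running in time $\exp(\kappa^2\,\mathrm{polylog}\,L)$, for any model that supplies samples and unnormalized likelihoods. We also prove that a kernel fixed in advance cannot match the learned one.

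## 1. Introduction

Generative models are used to propose proteins and nucleic acids for synthesis, so one wants to know whether their samples will behave like natural sequences. The relevant phenotype is usually unknown. A useful evaluation should therefore check a large class of phenotypes at once.

Amin et al. (2023a) introduced the KSD-B, a kernelized Stein discrepancy for this purpose. Under tail conditions on the model $p$, they proved that if the KSD-B of $q_n$ tends to zero, then $q_n$ converges to $p$. This leaves open how small the discrepancy must be. Some restriction is needed for a good answer. The uniform distribution on $2^{L/2}$ random binary strings of length $L$ is far from the uniform distribution on all strings, yet exponentially many samples are needed to notice.

In this article we answer the question for distributions in which each prefix carries at most $\kappa$ nats of information about the remaining letters. The class is nonparametric. It includes multimodal families, and families produced by arbitrary selection of bounded strength on a profile hidden Markov model (pHMM).

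We establish four results. First, a learned kernel detects every error of $\varepsilon L$ mutations per sequence within this class, with a gap of $\exp(-\kappa^2\,\mathrm{polylog}\,L)$. Second, the exponent $\kappa^2$ is optimal among all bounded kernels. Third, for testing, only the data need belong to the class. The model can be arbitrary, because the property we need of it can be checked from the unnormalized likelihoods of chimeric sequences. Finally, the kernel has to be adapted to the model.

Sec. 2 gives background. Sec. 3 describes the class. Sec. 4 constructs the kernel, Sec. 5 states its guarantees, and Sec. 6 gives the lower bounds. Sec. 7 concludes. All proofs are in Appx. A.

**Related Work** Amin et al. (2023a) and Baum et al. (2023) develop Stein tests for sequences of variable length. Amin et al. (2023b) give conditions under which sequence kernels, including embedding kernels, distinguish all distributions. These works do not give length-uniform lower bounds on the discrepancy.

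The closest earlier result on our class is due to Sharan et al. (2018), who show that a Markov model of order $\kappa/\varepsilon$ predicts the next letter with average KL error $\varepsilon$. This does not control the law of whole sequences, since a Markov approximation of a mixture can switch between components as it goes. Learning whole-sequence laws in total variation is as hard as noisy parity even for hidden Markov models (HMMs) (Mossel & Roch, 2005). Positive results use conditioning assumptions (Hsu et al., 2012), conditional samples (Kakade et al., 2023) or a finite Markov length (Kumar et al., 2026).

Our upper bound is inspired by Theorem B of Austin (2018), which nonconstructively decomposes a measure with small total correlation into few concentrated pieces. We use a Gibbs sweep as an algorithmic substitute, and combine it with Marton's (1996) coupling method and with compression by rejection sampling (Harsha et al., 2007). Our first lower bound adapts the planted constraint constructions of Feldman et al. (2015) and Sharan et al. (2018). The second is in the spirit of Mossel's (2016) hierarchical models.

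## 2. Background

**Sequence Space** Let $\mathcal B$ be an alphabet containing $\{0,1\}$, and let $\Sigma$ be $\mathcal B$ together with a stop symbol. We pad sequences of length at most $L=2^D$ with stops, so all distributions live on $\Sigma^L$.

**Wasserstein Distance** Let $W(p,q)$ be the least expected Hamming distance under a coupling of $p$ and $q$. Equivalently, it is the largest value of $E_pf-E_qf$ over phenotypes $f$ that change by at most one per substitution. Define $W_{\rm ed}$ in the same way, using edit distance after removing stops. Then $W_{\rm ed}\le W$. A bound on $W$ thus controls every phenotype that changes by at most one per substitution, insertion or deletion.

**Kernel Discrepancies** A kernel $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ is *bounded* if $k(x,x)\le1$ for all $x$. Its maximum mean discrepancy is $\mathrm{MMD}_k(p,q)=\|E_p\Phi-E_q\Phi\|_k$ (Gretton et al., 2012).

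The KSD-B compares likelihood ratios between single mutants. Like other score-based methods (Wenliang & Kanagawa, 2020), it can overlook a spurious mode.

**Proposition 2.1.** *Let $\mu_0,\mu_1$ consist of $L$ independent bits with means $1/4$ and $3/4$. Put $p=(\mu_0+\mu_1)/2$ and $q=\mu_0$. Then $W_{\rm ed}(p,q)\ge L/4$, but with Metropolis rates and any bounded vector field kernel, the KSD-B is at most $L(3/4)^{L/2}$.*

## 3. Predictive Information and Recombination

In this section we introduce our assumption and show how to check it on a model. Write $\mathrm{MI}$ for mutual information. Following Bialek et al. (2001), define the predictive information
$$\mathrm{PI}(q)=\max_t \mathrm{MI}(X_{\le t};X_{>t}),\qquad X\sim q.$$
Let $\mathcal P_\kappa=\{q:\mathrm{PI}(q)\le\kappa\}$. Throughout, $\kappa\ge\log|\Sigma|>1$, HMMs may have position-dependent parameters, and $c,C,\varepsilon_0$ denote positive absolute constants.

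**Examples** The class contains HMMs and their images under selection.

**Proposition 3.1.** *If $q_0$ is an HMM with $S$ states, then every $q$ satisfies $\mathrm{PI}(q)\le\log S+\mathrm{KL}(q\|q_0)$.*

For instance, draw sequences from a pHMM with $S$ states and keep those that pass an assay. If a fraction $e^{-\lambda}$ pass, the result has $\mathrm{PI}\le\log S+\lambda$, however complicated the assay is. Such distributions need not be close to any HMM with $e^{O(\kappa)}$ states.

**Proposition 3.2.** *For $\kappa,L\ge C$ there is a $q\in\mathcal P_\kappa$ such that every HMM $q'$ with $W(q,q')\le\varepsilon_0L$ has at least $\exp(c\min\{\kappa^2,L\})$ states.*

**Recombination** Our proofs use a weaker property than membership in $\mathcal P_\kappa$. For discrete random variables, put
$$\mathrm{Ex}_M(U;V)=\sum_{u,v}\big(P(u,v)-M\,P(u)P(v)\big)_+ .$$
Call $p$ *$(M,\delta)$-recombinable* if $\mathrm{Ex}_M(X_I;X_{I^c})\le\delta$ for every dyadic interval $I$, where $X\sim p$.

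The name comes from the Metropolis acceptance rate for exchanging the segment $I$ with a random partner,
$$\mathrm{rec}_I(x)=E_{Y\sim p}\min\left\{1,\frac{p(x_I,Y_{I^c})\,p(Y_I,x_{I^c})}{p(x)\,p(Y)}\right\}.$$
This rate does not involve the normalizing constant of $p$.

**Proposition 3.3.** *Let $0<\delta\le1$ and $M=e^{100\kappa/\delta}$.*

*(A) If $p\{\mathrm{rec}_I<1/M\}\le\delta$ for every dyadic $I$, then $p$ is $(M,\delta)$-recombinable.*

*(B) If $p\in\mathcal P_\kappa$, then $p\{\mathrm{rec}_I<3/M\}\le\delta/4$ for every dyadic $I$. In particular $p$ is $(M,\delta)$-recombinable.*

## 4. A Learned Discrepancy for Biological Sequences

In this section we build an embedding from training sequences, working up the binary tree of dyadic intervals. Each segment is summarized by a short label.

The difficulty is that the label must be chosen without knowing which features of the segment the rest of the sequence depends on. We resolve this with a Gibbs sweep over roughly $\kappa$ blocks. A sweep barely moves the segment's joint law with any variable that has little information about it. Moreover, each resampled block can be taken from a list of roughly $e^\kappa$ candidates. The list indices form a label of roughly $\kappa^2$ nats.

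**Parameters** Given $0<\varepsilon<1$, let $\delta=\varepsilon/(12D)$ and $M=e^{100\kappa/\delta}$. Let $m=2^s$ be the least power of two with $m\ge\delta^{-2}\log(2M)$. Set
$$\Gamma=(2M)^s,\qquad N=\lceil(3200mL/\delta)^2\,\Gamma\rceil,\qquad K=N^{2m+1},$$
$$\eta=\delta(10M)^{-D-1},\qquad n=\lceil(1600LK/\eta)^2\rceil .$$

Each node $I$ receives a readout $R_I$, a table $\hat t_I$, a local model $r_I$, a reconstruction $V_I$, a labeler $\mathrm{Lab}_I$ and a decoder $\mathrm{Dec}_I$. The maps are randomized, and every call uses fresh randomness. At every node, $\hat t_I$ is the empirical law of $R_I$ on $n$ fresh training sequences.

At a leaf, $R_I(x)=V_I(x)=x_I$ and $r_I=\hat t_I$. Whenever $|I|\le m$, the labeler and decoder are the identity. Now let $I$ have children $J$ and $J'$.

**Readout** Put $R_I(x)=(\mathrm{Lab}_JV_J(x),\mathrm{Lab}_{J'}V_{J'}(x))$. Let $\hat t^1,\hat t^2$ be the marginals of $\hat t_I$. With $0/0=0$, define the tables
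$$u=\min\{\hat t_I,\;M\,\hat t^1\otimes\hat t^2\},\qquad \mathrm{acc}=\frac{u}{M\,\hat t^1\otimes\hat t^2},\qquad \mathrm{keep}=\frac{u}{\hat t_I}.$$

**Local Model** To sample $r_I$, draw from $r_J\otimes r_{J'}$, label both halves, and accept with probability $\mathrm{acc}$ of the two labels, repeating until acceptance. Thus
$$r_I(x)=r_J(x_J)\,r_{J'}(x_{J'})\,f_I(x)/z_I,\qquad f_I(x)=E\,\mathrm{acc}(\mathrm{Lab}_Jx_J,\mathrm{Lab}_{J'}x_{J'}),\tag{1}$$
where $z_I$ is the acceptance probability.

**Reconstruction** Compute $(a,a')=R_I(x)$. With probability $\mathrm{keep}(a,a')$, let $V_I(x)=(\mathrm{Dec}_Ja,\mathrm{Dec}_{J'}a')$. Otherwise *reset*, by drawing $V_I(x)$ from $r_I$. Both $R_I$ and $V_I$ depend only on $x_I$.

**Labels** Suppose $|I|>m$. The *blocks* of $I$ are its $m$ descendants $s$ levels down. For a block $b$, let $F_b(x)=\prod_vf_v(x_v)$, the product over the $s$ nodes from $I$ to the parent of $b$. A coin with success probability $F_b(x)$ can be flipped by calling labelers of proper descendants of $I$.

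A *codebook* lists $N$ independent draws from $r_b$ for each block $b$. During training we store $N^{m+1}$ independent codebooks. On input $x$, the labeler proceeds as follows.

1. Choose a stored codebook uniformly.
2. Visit the blocks from left to right. At block $b$, make up to $N$ trials. Each trial picks a uniform entry of the list and accepts it with probability $F_b$, evaluated on the current string with that entry in place. Overwrite the block with the first accepted entry, or with a uniform entry if none is accepted.
3. With probability $1/N$, replace the $m$ chosen indices by uniform ones.
4. Return the codebook number and the indices.

There are at most $K$ labels at any node. The decoder $\mathrm{Dec}_I(a)$ draws $Y\sim r_I$ until $\mathrm{Lab}_IY=a$, and returns $Y$.

**Kernel** Define
$$k(x,y)=\frac1{2L}\sum_I P\big(R_I(x)=R_I(y)\big),\tag{2}$$
using independent runs for $x$ and $y$. This is a bounded kernel, whose features are the probabilities of the readout values.

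## 5. Detecting Non-convergence

In this section we state the guarantees of the construction. They involve the quantity
$$T=\exp\!\big(C\,\kappa^2\,(D/\varepsilon)^4\log(2\kappa D/\varepsilon)\big),\qquad D=\log_2L .$$
For fixed $\varepsilon$, it is quasi-polynomial in $L$ when $\kappa$ is polylogarithmic, and it is $e^{o(L)}$ when $\kappa=o(\sqrt L/\log^{5/2}L)$.

**The Discrepancy Controls Wasserstein Distance** One kernel works against all alternatives in the class, including those chosen after seeing the kernel.

**Theorem 5.1.** *Let $p\in\mathcal P_\kappa$. Training on $p$ takes at most $T$ samples and time. With probability at least $0.9$, the kernel (2) has an unbiased estimator with expected running time at most $T$, and for all $q\in\mathcal P_\kappa$,*
$$W(p,q)>\varepsilon L\quad\Longrightarrow\quad \mathrm{MMD}_k(p,q)\ge 1/T .$$

**Goodness of Fit Testing** Prop. 3.3 lets us drop the assumption on the model.

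**Theorem 5.2.** *Let the data distribution $q$ lie in $\mathcal P_\kappa$, and let $p$ be any distribution on $\Sigma^L$. There is a test that runs in time $T$, using samples from both distributions and unnormalized values of $p$. With probability at least $0.9$, it accepts if $q=p$ and rejects if $W(p,q)>\varepsilon L$.*

**Generation** The local model at the root, which we call $r$, is itself an accurate generative model.

**Theorem 5.3.** *After training on any $q\in\mathcal P_\kappa$, with probability at least $0.9$ we have $W(q,r)\le\varepsilon L$, and $r$ can be sampled in expected time $T$.*

## 6. Limits of Kernel Discrepancies

In this section we show that the square in the exponent and the training step are both necessary.

**The Exponent is Optimal** A *statistical query* returns the data expectation of a chosen $[0,1]$-valued function, with adversarial error at most $\tau$. The procedures of Sec. 5 use the data only through their tables, so they can be run with $T$ such queries and $\tau=1/T$.

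**Theorem 6.1.** *For $\kappa,L\ge C$ there are $p\in\mathcal P_\kappa$ and a family $\mathcal Q\subset\mathcal P_\kappa$, with $W_{\rm ed}(p,q)\ge\varepsilon_0L$ for all $q\in\mathcal Q$, such that:*

*(A) For every bounded kernel $k$, even one depending on $p$, some $q\in\mathcal Q$ has $\mathrm{MMD}_k(p,q)\le\exp(-c\min\{\kappa^2,L\})$.*

*(B) Any test of $p$ against $\mathcal Q$ that has error probability at most $0.1$ and makes $Q$ adaptive statistical queries needs $Q/\tau^2\ge\exp(c\min\{\kappa^2,L\})$.*

**The Kernel Must Be Learned** When $\kappa=O(\log^2L)$, Thm. 5.1 gives an inverse quasi-polynomial gap. No single kernel achieves this for all models.

**Theorem 6.2.** *For $L\ge C$ and every bounded kernel $k$, there are $p,q\in\mathcal P_{C\log^2L}$ with $W(p,q)\ge L/10$ and $\mathrm{MMD}_k(p,q)\le2\exp(-cL^{1/3})$.*

## 7. Conclusion

We have determined, up to logarithmic factors in the exponent, how well kernels can separate sequence distributions of bounded predictive information. The guarantee rests on tolerance of recombination, and needs no control of the mutation process.

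The results are theoretical, and the constants are far from practical. Unlike the KSD-B, our test needs samples from the model. Its null hypothesis is exact equality. Families with many long-range contacts may have $\kappa\ge\sqrt L$, where our upper bound gives nothing. Finally, Thm. 6.1 concerns kernels and statistical queries, and we do not know whether an unrestricted test could succeed with $\exp(\kappa\,\mathrm{polylog}\,L)$ samples.

## A. Proofs

### A.1. Notation

For measures, $\|\cdot\|$ is the $\ell_1$ norm and $|\cdot|$ is total mass. We apply $W$ to random strings by applying it to their laws. Running times count arithmetic operations, oracle calls and draws from explicit finite distributions.

The quantity $\mathrm{Ex}_M(U;V)$ is the least mass that must be removed from the joint law to bring it below $M$ times the product of the marginals. It therefore cannot increase when $U$ and $V$ are passed through independent randomized maps. We refer to this as *data processing*.

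### A.2. Predictive Information and Recombination

*Proof of Prop. 3.1.* Let $Z$ be the hidden state at the cut, and give $(X,Z)$ the law $q(x)q_0(z|x)$. Then
$$\mathrm{MI}(X_{\le t};X_{>t})\le H(Z)+\mathrm{MI}(X_{\le t};X_{>t}\mid Z).$$
Mutual information is the least KL divergence from a product measure, and each $q_0(\cdot|z)$ is a product across the cut. So the last term is at most $E\,\mathrm{KL}(q(\cdot|Z)\|q_0(\cdot|Z))$, which is at most $\mathrm{KL}(q\|q_0)$ by the chain rule. □

*Proof of Prop. 3.3.* Fix $I$ and write $x=(a,b)$ with $a=x_I$. Let $w(a,b)$ be the density of $p$ relative to the product of its two marginals. Expectations below are under this product, with $(a',b')$ an independent copy. Then
$$\mathrm{rec}_I(a,b)=E_{a',b'}\min\left\{w(a',b'),\ \frac{w(a,b')\,w(a',b)}{w(a,b)}\right\}.\tag{3}$$

(A) The second argument of the minimum has mean $1/w(a,b)$, so $\mathrm{rec}_I\le1/w$. Hence $\mathrm{Ex}_M\le p\{w>M\}\le p\{\mathrm{rec}_I<1/M\}$.

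(B) By the chain rule at the two ends of $I$, we have $\mathrm{MI}(X_I;X_{I^c})\le2\kappa$. Put $M_0=e^{32\kappa/\delta}$ and $M_1=2M_0$. Convexity gives $(w-M_0)_+\log M_0\le w\log w-w+1$. Thus
$$p\{w>M_1\}\le2E(w-M_0)_+\le4\kappa/\log M_0=\delta/8 .$$

Let $g=\min\{w/M_1,1\}$ and $\psi(a,b)=E_{a',b'}[g(a',b')g(a,b')g(a',b)]$. By (3), $\mathrm{rec}_I\ge M_1\psi$ wherever $0<w\le M_1$. Put $\theta=(\delta/(8M_1))^3$ and $h=g\,\mathbb 1(\psi<\theta)$. Two applications of Cauchy–Schwarz give
$$(Eh)^4\le E[h(a,b)h(a,b')h(a',b)h(a',b')]\le E[h\psi]\le\theta\,Eh .$$
So $p\{w\le M_1,\ \psi<\theta\}\le M_1Eh\le\delta/8$. Outside a set of probability $\delta/4$, we therefore have
$$\mathrm{rec}_I\ge M_1\theta=\delta^3e^{-64\kappa/\delta}/2048\ge3/M.\qquad\square$$

### A.3. Gibbs Sweeps

Fix a node with $|I|>m$. Let $\Lambda$ be the Markov kernel that resamples each block from its conditional law under $r_I$, first from left to right and then from right to left. We show that $\Lambda$ nearly preserves dependence on the outside, and that labeling followed by decoding nearly equals $\Lambda$.

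**Lemma A.1.** *Let $U$ be a random string and $V\sim r_I$, with $\mathrm{Ex}_M(U;V)\le\delta$. Then $W\big((U,V),(U,\Lambda V)\big)\le2\delta|I|$.*

*Proof.* Let $\rho=\mathrm{law}(U)\otimes r_I$. Remove mass at most $\delta$ from the law of $(U,V)$ to bring it below $M\rho$. The removed part costs at most $\delta|I|$ to transport to its image under $\Lambda$. Normalize the rest to a probability measure $\nu_0$, so that $\mathrm{KL}(\nu_0\|\rho)\le\log(2M)$.

Let $\nu_j$ be the image of $\nu_0$ after $j$ of the $2m$ updates. An update preserves the marginal off its block, and replaces the conditional law of the block by that of $\rho$. The chain rule gives
$$\mathrm{KL}(\nu_{j-1}\|\nu_j)=\mathrm{KL}(\nu_{j-1}\|\rho)-\mathrm{KL}(\nu_j\|\rho).$$
Also, $\nu_{j-1}$ and $\nu_j$ can be coupled to differ only in that block, and only with probability $\|\nu_{j-1}-\nu_j\|/2$. By Pinsker's inequality and Cauchy–Schwarz,
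$$W(\nu_0,\nu_{2m})\le\frac{|I|}m\sum_{j=1}^{2m}\sqrt{\tfrac12\mathrm{KL}(\nu_{j-1}\|\nu_j)}\le|I|\sqrt{\frac{\log(2M)}m}\le\delta|I|.\qquad\square$$

Call the stored codebooks at $I$ *good* if, for $X\sim r_I$,
$$\|\mathrm{law}(X,\mathrm{Dec}_I\mathrm{Lab}_IX)-\mathrm{law}(X,\Lambda X)\|\le\delta.\tag{4}$$

**Lemma A.2.** *Suppose $z_v\ge1/(2M)$ at $I$ and at its internal descendants. Then the codebooks at $I$ are good with probability at least $1-1/(200L)$.*

*Proof.* **Acceptance rates.** For a block $b$, let $\alpha(x_{-b})=\sum_yr_b(y)F_b(y,x_{-b})$. Expanding (1) along the path to $b$ gives
$$r_I(x)=r_b(x_b)\,\rho_b(x_{-b})\,F_b(x)\Big/\prod_vz_v$$
for a probability measure $\rho_b$. So the conditional law of the block is $r_bF_b/\alpha$, and the marginal law of $x_{-b}$ is $\rho_b\alpha/\prod_vz_v$. In particular,
$$E_{r_I}[1/\alpha]\le\Gamma.\tag{5}$$

**One random codebook.** Let $P$ be the joint law of $X\sim r_I$, a fresh codebook $\omega$, and the index vector $\mathbf j$ produced by steps 2 and 3.

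Define a second law $P^*$ by planting, as in Andrieu et al. (2010). Draw $X\sim r_I$ and perform an exact left to right Gibbs sweep, obtaining $Y$. Put each block of $Y$ at a uniform index of its list, and fill the other entries independently from $r_b$.

Compare the two procedures at one block, given the same history. Let $F_1,\dots,F_N$ be the values of $F_b$ on the list, and let $\hat\alpha$ be their average. Relative to a list of independent entries, $P^*$ gives index $j$ the weight $F_j/(N\alpha)$. Under $P$, all trials fail with probability $\beta=(1-\hat\alpha)^N$, and otherwise $j$ has probability $F_j/(N\hat\alpha)$. The $\ell_1$ distance between the two steps is thus at most
$$E|1-\hat\alpha/\alpha|+2E\beta .$$

The first term is at most $(N\alpha)^{-1/2}$, since $\mathrm{Var}\,F_j\le\alpha$. For the second,
$$E\beta\le(Ee^{-F_1})^N\le e^{-N\alpha/2}\le(N\alpha)^{-1/2}.$$
Under $P^*$ the current string always has law $r_I$. Summing over blocks, applying (5), and accounting for step 3, we get
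$$\Delta:=\|P-P^*\|\le3m\sqrt{\Gamma/N}+2/N\le5m\sqrt{\Gamma/N}.$$

Under either law, let $X'$ be a conditionally independent copy of $X$ given $\xi=(\omega,\mathbf j)$. The two laws of $(X,X')$ differ by at most
$$\Delta+\sum_\xi P^*(\xi)\,\|P(\cdot|\xi)-P^*(\cdot|\xi)\|\le3\Delta .$$
Under $P^*$, conditioning on $\xi$ is the same as conditioning on $Y$. The time reversal of a sweep is the opposite sweep, so $(X,X')$ has the law of $(X,\Lambda X)$. Under $P$, its law is the average over $\omega$ of the law of $(X,\Lambda_\omega X)$, where $\Lambda_\omega$ labels and decodes with codebook $\omega$.

**Many codebooks.** The operator $\Lambda_\omega$ is a contraction of $L^2(r_I)$ of rank at most $N^m$. Hence the density of $(X,\Lambda_\omega X)$ relative to $r_I\otimes r_I$ has squared $L^2$ norm at most $N^m$.

The kernel $\mathrm{Dec}_I\mathrm{Lab}_I$ is the average of $N^{m+1}$ independent copies of $\Lambda_\omega$. Its density therefore has expected $L^1$ distance at most $N^{-1/2}$ from its mean. So the left side of (4) has expectation at most
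$$3\Delta+N^{-1/2}\le16m\sqrt{\Gamma/N}\le\delta/(200L).$$
Markov's inequality finishes the proof. □

### A.4. Proofs of the Discrepancy's Properties

Here "recombinable" means $(M,\delta)$-recombinable with the parameters of Sec. 4. Let $t_I^q$ be the law of $R_I(X)$ for $X\sim q$. Say that $q$ *matches* at $I$ if $\|t^q_I-\hat t_I\|\le\eta$.

**Lemma A.3.** *Let $I$ have height $h$. Suppose $q$ is recombinable and matches at $I$ and all its descendants. Then for $X\sim q$,*
$$e_I:=\|\mathrm{law}(V_I(X))-r_I\|\le(10M)^h\eta\le\delta .$$
*If $I$ is internal, a reset occurs at $I$ with probability at most $2\delta$, and $z_I\ge1/(2M)$.*

*Proof.* The case of a leaf is immediate, and we proceed by induction. Write $t=t^q_I$, with marginals $t^1,t^2$. Let $\pi,\pi'$ be the laws of the labels of samples from $r_J,r_{J'}$. Then $\|t^1-\pi\|\le e_J$ and $\|t^2-\pi'\|\le e_{J'}$. Hence
$$\|\hat t^1\otimes\hat t^2-\pi\otimes\pi'\|\le2\eta+e_J+e_{J'}\le4(10M)^{h-1}\eta .$$

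Put $u_1=\mathrm{keep}\cdot t$ and $u_2=M\,\mathrm{acc}\cdot(\pi\otimes\pi')$. Comparing both with $u$ gives
$$\|u_1-u_2\|\le\eta+4M(10M)^{h-1}\eta\le\tfrac12(10M)^h\eta.\tag{6}$$

By data processing, $\sum(t-Mt^1\otimes t^2)_+\le\delta$. It follows that $1-|u|\le\delta+3M\eta$. The reset probability is $1-|u_1|\le\delta+4M\eta\le2\delta$. By (6), $Mz_I=|u_2|\ge1-3\delta\ge1/2$.

Let $\mathcal D$ denote decoding of both labels. By Bayes' rule and (1), $\mathcal Du_2=|u_2|\,r_I$. The law of $V_I(X)$ is $\mathcal Du_1+(1-|u_1|)r_I$. Therefore
$$e_I=\|\mathcal D(u_1-u_2)+(|u_2|-|u_1|)r_I\|\le2\|u_1-u_2\|,$$
and (6) completes the induction. □

**Proposition A.4.** *Suppose all codebooks are good. Then every recombinable $q$ that matches at all nodes satisfies $W(q,r)\le\varepsilon L/2$.*

*Proof.* Let $X\sim q$. Let $V^{(h)}$ concatenate the strings $V_I(X)$ over the nodes of height $h$. Let $X^{(h)}$ concatenate the strings $\mathrm{Dec}_I\mathrm{Lab}_IV_I(X)$, so that $X^{(0)}=X$. Under the natural coupling, $X^{(h-1)}$ and $V^{(h)}$ differ only on nodes that reset. Lemma A.3 gives
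$$W(X^{(h-1)},V^{(h)})\le2\delta L .$$

Now pass from $V^{(h)}$ to $X^{(h)}$ one node at a time. Nothing changes if $|I|\le m$. Otherwise let $V=V_I(X)$, and let $U$ be the current string outside $I$. These come from $X_I$ and $X_{I^c}$ through independent randomized maps.

By Lemma A.3, a further randomized map turns $V$ into $V^*\sim r_I$ with $P(V\ne V^*)\le\delta/2$. Data processing gives $\mathrm{Ex}_M(U;V^*)\le\delta$. Keeping $U$ alongside, consider the chain
$$V\ \to\ V^*\ \to\ \Lambda V^*\ \to\ \mathrm{Dec}_I\mathrm{Lab}_IV^*\ \to\ \mathrm{Dec}_I\mathrm{Lab}_IV .$$
The first and last steps each cost at most $\delta|I|/2$ in $W$. The second costs at most $2\delta|I|$ by Lemma A.1. The third costs at most $\delta|I|/2$ by (4), since both outputs are independent of $U$ given $V^*$. Summing over nodes gives $W(V^{(h)},X^{(h)})\le3.5\,\delta L$.

Finally, $W(V^{(D)},r)\le\delta L/2$ by Lemma A.3. The total is at most $6D\delta L=\varepsilon L/2$. □

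Say that training on $p$ *succeeds* if $\|\hat t_I-t^p_I\|\le\eta/4$ at every node and all codebooks are good.

**Lemma A.5.** *If $p$ is recombinable, then with probability at least $0.98$ training succeeds within time $K^{O(1)}$. After success, each map and sampler has expected running time $K^{O(1)}$ on every input. Moreover, $\log K=O(\kappa^2\delta^{-4}\log(\kappa/\delta))$.*

*Proof.* A table has at most $K^2$ entries, so $E\|\hat t_I-t_I^p\|\le K/\sqrt n$. Given everything built earlier, its error exceeds $\eta/4$ with probability at most $1/(400L)$. As long as the tables are accurate, Lemma A.3 supplies the hypothesis of Lemma A.2. A union bound shows that some table or collection of codebooks fails with probability at most $0.01$.

We have $m=O(\kappa/\delta^3)$ and $\log N=O(s\kappa/\delta)$, which gives the bound on $\log K$. Since $D\le m$, both $n$ and $1/\eta$ are $K^{O(1)}$.

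A labeler makes at most $2smN$ calls to lower labelers, so it takes time $N^{O(D)}=K^{O(1)}$. Before any failure, sampling $r_I$ takes at most $2M$ rounds on average, each using two lower samples. This multiplies the cost by at most $M^{O(D)}$. By step 3, every label at a node with $|I|>m$ has probability at least $1/(NK)$, so decoding takes at most $NK$ rounds on average. A readout uses $O(L)$ of these operations.

The expected time until completion or first failure is thus $K^{O(1)}$. We abort after $100$ times this bound, which adds at most $0.01$ to the failure probability. □

Choose the constant in $T$ so that $T$ exceeds the fixed powers of $K$ that appear in the proofs. By Prop. 3.3, every member of $\mathcal P_\kappa$ is recombinable. So Thm. 5.3 follows at once from Prop. A.4 and Lemma A.5.

*Proof of Thm. 5.1.* Suppose training succeeds. Running the readouts gives an unbiased estimate of (2). We have
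$$\mathrm{MMD}_k(p,q)^2=\frac1{2L}\sum_I\|t_I^p-t_I^q\|_2^2 .$$
If $\mathrm{MMD}_k(p,q)\le\eta/(2K\sqrt{2L})$, then Cauchy–Schwarz gives $\|t_I^p-t_I^q\|\le\eta/2$ at every node. Both $p$ and $q$ then match everywhere, and Prop. A.4 gives $W(p,q)\le W(p,r)+W(r,q)\le\varepsilon L$. □

*Proof of Thm. 5.2.* The test has two stages.

In the first stage, for each dyadic $I$, draw $O(\delta^{-2}\log L)$ sequences from $p$. Estimate $\mathrm{rec}_I$ at each one to within $1/M$, using $O(M^2\log(L/\delta))$ random partners. Reject if, for some $I$, more than a fraction $\delta/2$ of the estimates fall below $2/M$. By Hoeffding's inequality and Prop. 3.3, a model in $\mathcal P_\kappa$ passes with probability at least $0.99$. Likewise, a model that is not recombinable is rejected with probability at least $0.99$.

In the second stage, train on $p$ and estimate each $t_I^q$ from $n$ data sequences. Accept if every estimate is within $\eta/2$ of $\hat t_I$, and reject otherwise or if the time limit is reached.

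If $p$ is recombinable, then with probability at least $0.96$ training succeeds, the stage finishes in time, and all the new estimates are accurate to $\eta/4$. On this event, $q=p$ leads to acceptance. Conversely, acceptance implies that $p$ and $q$ both match everywhere, so $W(p,q)\le\varepsilon L$ by Prop. A.4. □

### A.5. Proofs of Lower Bounds and Examples

**A block code.** Let $d$ be the largest even integer with $4^d\le e^\kappa$ and $C_0d^2\le L$, for a large constant $C_0$. Then $d^2$ has the order of $\min\{\kappa^2,L\}$. Put $\ell=\lfloor L/d\rfloor$ and $A=2^d$.

For each $i\le d$ and $a\in\mathbb F_2^d$, choose an independent uniform codeword in $\{0,1\}^\ell$. Encode $\mathbf a=(a_1,\dots,a_d)$ by concatenating the codewords of the pairs $(i,a_i)$.

For a small constant $\gamma>0$, at most $\sum_{j\le\gamma\ell}\binom{4\ell}j4^j\le2^{\ell/2}$ binary strings lie within edit distance $\gamma\ell$ of a given binary string of length at most $3\ell$. Also $(dA)^4\,9\ell^2\,2^{-\ell/2}<1$. By a union bound, we can fix codewords so that none is within $\gamma\ell$ of a substring of a concatenation of three others.

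An optimal alignment of two encodings cuts the second into $d$ pieces, one for each codeword of the first. A piece within $\gamma\ell$ of its codeword lies inside three consecutive codewords. It follows that the encodings of $\mathbf a$ and $\mathbf a'$ have edit distance at least
$$\gamma\ell\cdot\#\{i:a_i\ne a_i'\}.\tag{7}$$
In the next two proofs, $p$ is the law of the encoding of a uniform $\mathbf a$. It is an HMM with $A$ states.

*Proof of Thm. 6.1.* By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^d$ of dimension $d/2$ whose dual has minimum distance at least $d/10$. For balanced functions $\sigma_i:\mathbb F_2^d\to\mathbb F_2$, let $q_\sigma$ be $p$ conditioned on $(\sigma_i(a_i))_i\in\mathcal C$. Let $\mathcal Q$ be the set of all $q_\sigma$.

Each $q_\sigma$ is an HMM whose state holds the word of $\mathcal C$ and the current symbol. It has at most $4^d$ states, so it lies in $\mathcal P_\kappa$. Under $p$, the vector $(\sigma_i(a_i))_i$ is uniform. It is within $d/10$ of $\mathcal C$ with probability at most $2^{-d/2}2^{0.47d}\le1/2$. So (7) gives $W_{\rm ed}(p,q_\sigma)\ge\gamma\ell d/20\ge\gamma L/40$.

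Now choose the $\sigma_i$ independently and uniformly. Let $\Phi$ take values in the unit ball of a Hilbert space. We have
$$E_{q_\sigma}\Phi-E_p\Phi=\sum_{0\ne v\in\mathcal C^\perp}E_p\Big[\Phi\prod_{i:v_i=1}(-1)^{\sigma_i(a_i)}\Big].$$
Different terms are uncorrelated, because $\sigma_i$ and $1+\sigma_i$ have the same law.

For a real function $g$ of one symbol, $E_\sigma\big(E_a[g(a)(-1)^{\sigma_i(a)}]\big)^2=\mathrm{Var}(g)/(A-1)$. The covariance operator of $(-1)^{\sigma_i}$ thus has norm $1/(A-1)$. Taking tensor products, the term indexed by $v$ has mean squared norm at most $(A-1)^{-|v|}$, where $|v|$ is the weight of $v$. Hence
$$E_\sigma\|E_{q_\sigma}\Phi-E_p\Phi\|_k^2\le2^{d/2}(A-1)^{-d/10}\le e^{-cd^2}.\tag{8}$$
This proves (A).

For (B), answer every query with its exact value under $p$, so that the test accepts with probability at least $0.9$. By (8) and Chebyshev's inequality, these answers are all valid for $q_\sigma$ except with probability $Qe^{-cd^2}/\tau^2$. Correctness requires this probability to be at least $0.8$. □

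*Proof of Prop. 3.2.* Let $q$ be $p$ conditioned on $\langle a_i,a_{i+d/2}\rangle=0$ for all $i\le d/2$. This event has probability at least $2^{-d/2}$, so $q\in\mathcal P_\kappa$ by Prop. 3.1.

Put $\zeta=1/30$. Suppose an HMM $q'$ with at most $2^{\zeta d^2}$ states has $W(q,q')\le\zeta\gamma L/4$. Decode each block of a sample from $q'$ to the nearest codeword for its position, obtaining $\mathbf a'$. By (7), there is a coupling under which $\mathbf a'$ and $\mathbf a$ differ in at most $\zeta d$ symbols on average. So the average over $i\le d/2$ of $E(-1)^{\langle a'_i,a'_{i+d/2}\rangle}$ is at least $1-4\zeta$.

Let $Z$ be the hidden state after block $d/2$. Measuring entropy in bits, Fano's inequality gives
$$\sum_iH(a_i'|Z)\ge H(\mathbf a)-H(\mathbf a|\mathbf a')-H(Z)\ge d^2-2d-2\zeta d^2\ge(1-3\zeta)d^2 .$$
Call an atom *heavy* if its probability exceeds $2^{-2d/3}$. A law on $\mathbb F_2^d$ with heavy mass $\mu$ has entropy at most $1+d-\mu d/3$. So the heavy mass of $a_i'$ given $Z$ averages at most $11\zeta$.

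Given $Z$, paired symbols are independent. The matrix $((-1)^{\langle a,b\rangle})_{a,b}$ has operator norm $2^{d/2}$, so pairs of light atoms contribute at most $2^{d/2-2d/3}$ to the expected sign. The average sign is then at most $22\zeta+2^{-d/6}<1-4\zeta$, a contradiction. □

*Proof of Thm. 6.2.* Let $B=2D^2$, and let $\mathbb F$ be a field of characteristic two with $B<|\mathbb F|\le2B$. Let $h$ be maximal with $B^h|\mathbb F|\le L$.

We apply Shamir's (1979) secret sharing recursively on a $B$-ary tree of depth $h$. A node holding $a\in\mathbb F$ draws a uniform polynomial of degree less than $D$ with constant term $a$. It gives its children the values at $B$ fixed nonzero points. Each leaf writes its value in the Hadamard code, of length $|\mathbb F|$ and relative distance $1/2$. Repeat each codeword so that the total length $L'$ lies in $[L/2,L]$.

Flip each bit independently with probability $1/100$, and add a fixed mask $\xi\in\mathbb F_2^{L'}$. Let $p_\xi$ and $q_\xi$ be the laws obtained from root values $0$ and $1$.

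Given the $h$ polynomials on the path to a cut, the two sides are independent. Both laws therefore have predictive information at most $hD\log|\mathbb F|=O(D^2)$.

Distinct values at a node give distinct values at a fraction at least $1-D/B$ of its children. Before noise, the two strings thus differ at a fraction at least $(1-D/B)^h\ge1/2$ of the leaves. Hence $W(p_\xi,q_\xi)\ge L'/4-L'/50\ge L/10$.

Any set of fewer than $D^h$ leaves has a law that does not depend on the root value. Indeed, fewer than $D$ subtrees of the root contain $D^{h-1}$ or more of these leaves. The values given to those subtrees are jointly uniform, and by induction the other subtrees reveal nothing about theirs. For large $L$ we have $D^h\ge L^{1/3}$.

Let $\chi_S$ be the parity of the positions in $S$, and put $\Delta_S=E_{p_0}\chi_S-E_{q_0}\chi_S$. Then $\Delta_S=0$ for $|S|<L^{1/3}$, and the noise gives $|\Delta_S|\le2(0.98)^{|S|}$. Expand the feature map as $\Phi=\sum_S\hat\Phi_S\chi_S$, so that $\sum_S\|\hat\Phi_S\|_k^2\le1$. Averaging over a uniform mask,
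$$E_\xi\,\mathrm{MMD}_k(p_\xi,q_\xi)^2=\sum_S\|\hat\Phi_S\|_k^2\,\Delta_S^2\le4(0.98)^{2L^{1/3}}.$$
Some mask therefore satisfies the claimed bound. □

*Proof of Prop. 2.1.* The number of ones changes by at most one per edit, and its means under $p$ and $q$ differ by $L/4$. This gives the bound on $W_{\rm ed}$.

Mutations leaving $\{0,1\}^L$ have rate zero, and vector fields in the kernel's unit ball are bounded by one. Pairing the two directions of each edge, the KSD-B is at most
$$\sum_{\{x,y\}}\min\{p(x),p(y)\}\left|\frac{q(x)}{p(x)}-\frac{q(y)}{p(y)}\right|,$$
where the sum is over neighboring binary strings. For such a pair, $|q(x)p(y)-q(y)p(x)|=\frac43\mu_0(x)\mu_1(x)$. Since $p\ge\sqrt{\mu_0\mu_1}$, the sum is at most
$$\frac{2L}3\sum_x\sqrt{\mu_0(x)\mu_1(x)}=\frac{2L}3\left(\frac34\right)^{L/2}.\qquad\square$$
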